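\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}

\begin{document}
\sloppy

\title{The Five Randomness Costs of Non-Revealing Functions in Secure Computation with Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Abbe measure the randomness cost of a secure computation by a Shannon entropy, which could a priori be any nonnegative number. We ask which numbers occur. Our setting has one input bit per party, one receiver without input, any number of helpers, perfect security against each single party, and random draws whose laws are fixed in advance. We show that if no input bit is a function of the output, then the cost is $0$, $1$, $\log_2 3$, $\log_2 3+1/3$ or $2$. All five values occur. The fourth is the cost of computing a real sum and an XOR together, a task for which a biased source beats every uniform one. In the same setting we determine the cost of every Boolean function and of every symmetric function, and we prove the four-party case of the conjecture of Lee and Abbe on real summation.
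\end{abstract}

\section{Introduction}
Four parties hold private bits $x_1,\dots,x_4$. A receiver should learn the real sum $x_1+x_2$ and the parity $x_3\oplus x_4$, and nobody should learn anything more. A fair trit masks the sum and a fair bit masks the parity, so $\log 6$ bits of randomness are enough. How much is needed?

This is a problem of information-theoretically secure multi-party computation \cite{bgw,ccd} against one honest-but-curious party. Lee and Abbe \cite{la} defined the randomness cost of such a task as the least entropy of all the views given the inputs. They obtained the cost $1$ for the XOR function. For the real sum among $m$ parties they gave the upper bound $\log m$ and conjectured that it is tight. These values come from uniform one-time pads, but the definition allows any discrete source. It is therefore natural to ask whether a biased source is ever better, and which real numbers are randomness costs.

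In this paper we answer these questions when there is one receiver, helpers without inputs may take part, and the law of each random draw is fixed in advance. Call a function non-revealing if no input bit is a function of its value. We prove that the cost of a non-revealing function is one of
\[
0,\quad 1,\quad \log 3,\quad \log 3+\tfrac13,\quad 2 .
\]
The task above costs exactly $\log 3+1/3\approx1.918$ bits, with or without helpers, whereas a uniform source needs at least $2$ bits. We then find the cost with helpers of all Boolean and all symmetric functions. In particular, every non-affine Boolean function costs exactly $2$ bits, and so does the real sum of three or more bits. This gives the conjecture of \cite{la} for $m=4$.

The closest earlier work is that of Dittmer and Ostrovsky \cite{do}, in the helper model of \cite{gis}. They show that two fair coins suffice for every Boolean circuit, and our upper bound of $2$ is their theorem. They also show that AND needs two coins, using the theorem of \cite{koprtv} that one coin is not enough. Counting coins leaves open all entropies between $1$ and $2$, which is the range that we treat. For three parties and no helpers, Data, Prabhakaran and Prabhakaran \cite{dpp} proved the case $m=3$ of the conjecture and an entropy bound of $1.826$ for AND, and AND is known to need at least three fair coins \cite{3ss,pss}. Those arguments are specific to three parties. Finally, Marszalik \cite{mar} classifies a related secret sharing problem by the number of atoms of the source. His reduction of three-atom sources to standard ones is close in spirit to our Lemma~\ref{round}, where the number of atoms is unbounded.

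\section{Notation}
Logarithms are in base $2$, and $\oplus$ is addition modulo $2$. A \emph{source} is a probability law $p$ on a finite or countable set of \emph{atoms}, with masses $p_1\ge p_2\ge\cdots$. We describe finite sources by integer \emph{weights}. Thus $(1,1)$ is the fair bit, $(1,1,1)$ is the fair trit, and $(2,2,1,1)$ is the law $(\frac13,\frac13,\frac16,\frac16)$, whose entropy is
\[
\gamma=\log 3+\tfrac13 .
\]
Two functions are \emph{equivalent} if each is a function of the other. A function on $\{0,1\}^n$ is \emph{symmetric} if it depends only on $x_1+\dots+x_n$.

\section{One-shot Model with Helpers}
\begin{definition}
There are $n$ parties $P_1,\dots,P_n$ with input bits $x_1,\dots,x_n$, a receiver without input, and finitely many helpers without input. All pairs are joined by secure channels. A protocol is a finite predetermined sequence of private random draws and messages. The draws are independent and have discrete laws fixed in advance. A message, possibly the symbol ``silence'', is a function of the sender's input, earlier draws and earlier incoming messages. The view of a party consists of its draws and of the messages that it sends or receives.
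\end{definition}

\begin{definition}
Let $f$ be a function on $\{0,1\}^n$ with any range. The \emph{classes} of $P_i$ are the sets $\{x_i=0\}$ and $\{x_i=1\}$, those of the receiver are the level sets of $f$, and a helper has the single class $\{0,1\}^n$. A protocol computes $f$ if the following hold.
\begin{itemize}
\item {\bf [Accuracy]} The view of the receiver determines $f(x)$.
\item {\bf [Security]} The law of the view of each party is constant on each of its classes.
\end{itemize}
The cost of the protocol is the entropy of all views given the inputs, which is the entropy of all draws. The infimum of the cost is $\rho(f)$ if no helpers are allowed, and $\rho^+(f)\le\rho(f)$ if any number is allowed.
\end{definition}

\begin{remark}
Fixing the laws in advance is how we read the predetermined protocols of \cite{la}, and $\rho(f)$ is then their $\rho(\emptyset,\dots,\emptyset,f)$. In \cite{dpp} the law of a draw may depend on the current view. We do not claim our lower bounds for that variant.
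\end{remark}

One more helper, the \emph{dealer}, can make all the draws and hand them out at the start. We therefore assume that the dealer draws one atom $\omega$ from a source $p$ and receives nothing, and that the other parties are deterministic. If such a protocol computes $f$, we call $f$ \emph{$p$-computable}. Thus $\rho^+(f)$ is the infimum of $H(p)$ over these sources. Restrictions of a $p$-computable function are $p$-computable, since a party whose input is fixed is a helper. In particular, we may assume that $f$ depends on all its variables.

\begin{definition}
The function $f$ is \emph{non-revealing} if no $x_i$ is a function of $f(x)$.
\end{definition}

All symmetric functions with $n\ge2$ are non-revealing, as are all Boolean functions that depend on at least two variables.

\begin{thm}\label{five}
If $f$ is non-revealing, then $\rho^+(f)$ is attained by one of the sources
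\[
(1),\quad(1,1),\quad(1,1,1),\quad(2,2,1,1),\quad(1,1,1,1).
\]
Hence $\rho^+(f)\in\{0,1,\log3,\gamma,2\}$.
\end{thm}

We first recall why two bits suffice. We then show that a source with a very heavy atom is no better than a fair bit, and that every other source of entropy below $2$ can be rounded to one in a short list.

\subsection{The two-bit protocol}
\begin{prop}[Dittmer and Ostrovsky \cite{do}]\label{two}
Every function is $(1,1,1,1)$-computable.
\end{prop}
\begin{proof}
We include a construction for completeness. The dealer draws fair bits $r_1,r_2$ and puts $r_3=r_1\oplus r_2$. Each $P_i$ gets $r_1$ and provides $x_i\oplus r_1$. We evaluate a circuit of NOT and AND gates in masked form. Each operation is done by a new helper, who receives two bits whose joint law does not depend on $x$.

A NOT gate is local. Adding $r_j$ to $u\oplus r_i$, for $j\ne i$, changes the mask to the third one. For the AND of $u$ and $v$, let $i\in\{1,2\}$ and $w\in\{r_3,v\oplus r_3\}$. Two helpers compute $(u\oplus r_i)w$ and $r_i(1\oplus w)$, each from two independent fair bits. These indicate disjoint events of probability $1/4$, so a third helper may add them and obtain $r_i\oplus uw$. In this way we produce $r_1\oplus u(v\oplus r_3)$ and $r_2\oplus ur_3$. They are independent fair bits for all $u,v$, and their sum is $uv\oplus r_3$. The receiver gets $r_1$ and the output bits masked by $r_1$.
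\end{proof}

\subsection{Preliminaries on messages}
From now on $f$ is non-revealing, unless stated otherwise. We write $M(x,\omega)$ for the value of a message. The messages \emph{of} a party are those that it sends or receives.

\begin{lemma}\label{law}
The law of each message does not depend on $x$.
\end{lemma}
\begin{proof}
This is clear for a message of a helper. The law of a message between $P_i$ and $P_j$ is a function of $x_i$ and also of $x_j$, hence constant. The law of a message between $P_i$ and the receiver is a function of $x_i$ and also of $f(x)$, and some level set of $f$ contains both values of $x_i$.
\end{proof}

When the source is finite, we replace each message by the indicators of its values. We delete the constant ones, and complement so that the value $1$ has probability at most $1/2$. Every message is then a \emph{bit} $S$. We let $S(x)$ be the set of atoms with $S(x,\omega)=1$. By Lemma~\ref{law}, its weight does not depend on $x$, and we call it the weight of $S$.

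\subsection{Sources with a heavy atom}
Let $h$ be an atom of probability $\theta>1/3$. The \emph{$h$-view} of a party at $x$ is its view when $\omega=h$. A message is \emph{live} if $M(x,h)$ depends on $x$, and \emph{dead} otherwise.

By Lemma~\ref{law}, each value $M(x,h)$ has probability at least $\theta$ at every input. So a live message takes exactly two values at $h$, which we name $0$ and $1$. If $\theta>1/2$, all messages are dead and $f$ is constant. In the same way, each class of a party has at most two $h$-views. Moreover:
\begin{quote}
$(*)$ Two distinct $h$-views in one class of a party differ in every live message of that party.
\end{quote}
Indeed, a common value would have probability at least $2\theta$, and the other value has probability at least $\theta$.

\begin{lemma}\label{onebit}
The function $f$ is $(1,1)$-computable in each of the following cases.
\begin{enumerate}
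\item[(a)] Every class of the receiver has a single $h$-view.
\item[(b)] There is an atom $g$ such that, for all $x$ and all messages $M$ of the receiver, $M(x,g)=1-M(x,h)$ if $M$ is live and $M(x,g)=M(x,h)$ if $M$ is dead.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw a fair bit $r$, delete the dead messages, and replace each live message by $M(x,h)\oplus r$. We check that the senders can do this.

Consider a party other than the receiver, with first live message $M_0$. If $M_0$ is outgoing, then $M_0(x,h)$ is a function of the party's input. By $(*)$ each class then has a single $h$-view, and the dealer gives $r$ to this party. If $M_0$ is incoming, then by $(*)$ the value $M(x,h)\oplus M_0(x,h)$ is constant on each class, for every live message $M$ of the party. So the party computes its messages from its input and the masked $M_0$.

In case (a) the receiver gets $r$ and runs its old program at $h$. In case (b) its masked messages, completed by the dead constants, form its old view at $h$ if $r=0$ and at $g$ if $r=1$. The old program therefore yields the right messages and output.

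For security, list the live messages of a party at $h$. Within a class this list is constant if the party gets $r$. Otherwise it is constant up to complementation, which the mask hides.
\end{proof}

\begin{lemma}\label{heavy}
Let $f$ be $p$-computable. If $2p_1+p_2>1$ or $p=(3,2,2,1)$, then $f$ is $(1,1)$-computable. If $p=(2,1,1,1)$, then $f$ is $(1,1)$-computable or $(1,1,1)$-computable.
\end{lemma}
\begin{proof}
Let $h$ be a heaviest atom, so that $\theta=p_1>1/3$. By Lemma~\ref{onebit}(a), we may assume that a class of the receiver has two $h$-views $v,v'$.

\emph{The case $2p_1+p_2>1$.} In this class, the other views have total probability at most $1-2p_1<p_2$. So, for each message $M$ of the receiver, the values never taken at $h$ have probability less than $p_2$, at every input. If $g$ is the second atom, $M(x,g)$ is therefore a value taken at $h$. If $M$ is live and $M(x,g)=M(x,h)$, its two values have total probability at least $(p_1+p_2)+p_1>1$. Thus $g$ satisfies (b).

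\emph{The case $(3,2,2,1)$.} Name the atoms $h,b,c,d$. The possible sets $S(x)$ are
\[
\begin{array}{ll}
\text{weight 1: }\{d\};&\text{weight 3: }\{h\},\{b,d\},\{c,d\};\\
\text{weight 2: }\{b\},\{c\};&\text{weight 4: }\{h,d\},\{b,c\}.
\end{array}
\]
Bits of weight $1$ or $2$ are dead. The views $v,v'$ have weight at least $3$ each, so a bit $S$ of the receiver of weight $3$ or $4$ separates them and is live. Say $S=1$ in $v$, and let $x'$ be an input of the class with $h$-view $v'$. Then $h\notin S(x')$, and at $x'$ the view $v$ must occur at both atoms of $S(x')$. No bit of the receiver separates these two atoms at $x'$.

If the receiver has a bit of weight $3$, it follows that it has none of weight $1$ or $4$, and $g=d$ satisfies (b). Otherwise it has a bit of weight $4$, hence none of weight $2$, and $g=b$ satisfies (b).

\emph{The case $(2,1,1,1)$.} Call a view \emph{null} if its bits of weight $2$ are all $0$ and its bits of weight $1$ are all $1$. Suppose that a class of some party has two $h$-views. They have weight at least $2$ each. In that class, each bit of weight $2$ of the party is then the indicator of one of them, and so is live. Each bit of weight $1$ is the indicator of the single atom outside both. Some atom lies in no $h$-view of weight $2$, and the view there is null. So the null view occurs at every input of such a class.

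We claim that no $P_i$ has such a class. Suppose it does, and let $S$ be its first bit of weight $2$. By induction on time, no message before $S$ depends on $x_i$. Indeed, as long as this holds, the bits of $P_i$ coincide with one another in both classes, so $P_i$ can only send a copy of them. The bit $S$ separates two $h$-views that agree before $S$, so it is incoming. It is thus live and independent of $x_i$. Hence both classes of $P_i$ have two $h$-views, and the null view occurs in both. This means that $P_i$ answers a null partial view in the same way for both of its inputs. Given $x$, choose an atom at which the view of $P_i$ is null. Flipping $x_i$ does not change the execution at that atom. So $f$ does not depend on $x_i$, a contradiction.

We now work at $h$ and up to complementation. By the claim, each live bit sent by $P_i$ is $x_i$. By $(*)$, each live bit sent by a helper is a live bit that it received. So each live bit reaching the receiver is an input bit or a bit that the receiver sent earlier. As $f$ depends on all variables, all the $x_i$ reach the receiver. By $(*)$, each level set of $f$ is then a single point or a complementary pair $\{u,\bar u\}$. Exactly one is a pair, because the null view occurs in every such pair.

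This function is computed with a fair trit $r$ that is given to all $P_i$ and not to the receiver. Each $P_i$ sends $(x_i\oplus u_i)+r \bmod 3$. The receiver sees a uniform constant vector if $x\in\{u,\bar u\}$, and otherwise a vector that determines $x$.
\end{proof}

\subsection{Rounding the source}
A \emph{relation} of $p$ is a sequence $\e_i\in\{0,\pm1\}$ with $\sum_i\e_ip_i=0$. Security says that each view has the same probability at two inputs of a class, which is a relation. Accuracy depends only on the support. So a protocol remains valid if $p$ is replaced by a law that is supported on its atoms and satisfies all its relations.

\begin{lemma}\label{round}
Let $H(p)<2$ and $2p_1+p_2\le1$. Then one of the laws
\[
(1,1,1),\ (2,2,1,1),\ (3,2,2,1),\ (2,1,1,1),\ (1,1,1,1),
\]
placed on the heaviest atoms of $p$, satisfies all relations of $p$. This law $q$ obeys $q\le64p$.
\end{lemma}
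\begin{proof}
We have $p_1+p_2\le2/3$, so $H(p)\ge\frac13\log(1/p_3)$ and $p_3>1/64$. If all relations have $\e_1+\e_2+\e_3=0$, take the trit. Otherwise some relation has $\e_1+\e_2+\e_3\ge1$. Its first three terms add up to at least $p_2+p_3-p_1$ and to at most $\sum_{i\ge4}p_i$. Hence
\begin{equation}\label{half}
p_2+p_3\le1/2 .
\end{equation}
Also $p_1<5/12$, since for $5/12\le p_1<1/2$,
\begin{align*}
H(p)&\ge p_1\log\frac1{p_1}+(1-p_1)\log\frac1{1-2p_1}\\
&\ge\tfrac12+\tfrac7{12}\log6>2 .
\end{align*}

Next we show that $\sigma=\sum_{i\ge5}p_i<1/36$. Consider the broken line through the three laws
\[
(24,24,12,10,2),\ (27,18,18,7,2),\ (30,12,12,16,2).
\]
Their entropies exceed $2.026$, $2.001$ and $2.013$, so by concavity every law on the line has entropy above $2$. Let $r$ be the one whose first coordinate is $t=\max(p_1,1/3)$. Its partial sums are
\[
t,\quad 1-t,\quad \min(t+\tfrac12,\,2-3t),\quad \tfrac{35}{36},\quad 1 .
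\]
If $\sigma\ge1/36$, they dominate those of $p$, by \eqref{half} and $p_3\le p_2\le\min(p_1,1-2p_1)$. Summation by parts and Gibbs' inequality then give $H(p)\ge\sum_i r_i\log(1/p_i)\ge H(r)>2$, a contradiction. So $\sigma<1/36$, and
\[
p_4>\tfrac12-\tfrac5{12}-\tfrac1{36}=\tfrac1{18}>2\sigma .
\]
In particular, $q\le64p$ for every law $q$ on the first four atoms.

Now write $(p_1,p_2,p_3,p_4)$ as the combination of integer vectors
\[
\alpha(2,2,1,1)+\beta(3,2,2,1)+\delta(2,1,1,1)+\eta(1,1,1,1),
\]
where
\begin{align*}
\alpha&=p_2-p_3,&\delta&=p_1+p_4-p_2-p_3,\\
\beta&=p_3-p_4,&\eta&=p_3+p_4-p_1 .
\end{align*}
The ordering gives $\alpha,\beta,\beta+\delta\ge0$. From \eqref{half} and $2p_1+p_2\le1$ we get $\delta,\eta\ge-\sigma$.

For a relation $\e$, the form $L=\sum_{i\le4}\e_ip_i$ has $|L|\le\sigma$. Up to sign, the nonzero forms with as many plus signs as minus signs are
\begin{gather*}
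\alpha,\quad\beta,\quad\delta,\quad\alpha+\beta,\quad\beta+\delta,\quad2\beta+\delta,\\
\alpha+\beta+\delta,\quad\alpha+2\beta+\delta,\quad2\alpha+2\beta+\delta .
\end{gather*}
A form with more plus signs is at least $p_4-\sigma>\sigma$, unless it is one of
\[
\eta,\quad\alpha+\eta,\quad\alpha+\beta+\eta,\quad\beta+\delta+\eta .
\]
The coefficient of $\alpha$ in $L$ is the value of $\e$ on $(2,2,1,1)$, and likewise for the other three letters. Suppose that each of the four vectors violates some relation. Then each letter occurs in a listed form that is at most $\sigma$. With $s^-=\max(0,-s)$, this yields
\[
\eta\le\sigma,\qquad\alpha,\delta\le\sigma+\eta^-,\qquad\beta\le\sigma+\delta^-+\eta^- .
\]
For either sign of $\delta$ we obtain $8\beta+5\delta\le13(\sigma+\eta^-)$. Therefore
\begin{align*}
1&=6\alpha+8\beta+5\delta+4\eta+\sigma\\
&\le20\sigma+19\eta^-+4\eta\le35\sigma,
\end{align*}
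which contradicts $\sigma<1/36$.
\end{proof}

\subsection{Proof of Theorem \ref{five}}
Let $\kappa$ be the least entropy among those of the five sources that compute $f$. It exists by Proposition~\ref{two}. Suppose that $\rho^+(f)<\kappa$, and choose a source $p$ computing $f$ with
\begin{equation}\label{near}
H(p)<\tfrac1{64}\kappa+\tfrac{63}{64}\rho^+(f)<\kappa\le2 .
\end{equation}
If $p_1>1/2$, then $f$ is constant and $\kappa=0$. If $p_1\le1/2$ and $2p_1+p_2>1$, then $\kappa\le1\le H(p)$ by Lemma~\ref{heavy}. Both contradict \eqref{near}.

So Lemma~\ref{round} provides a law $q$. Both $q$ and $p'=(64p-q)/63$ are laws satisfying the relations of $p$, so both compute $f$. Hence $H(p')\ge\rho^+(f)$. Also $H(q)\ge\kappa$: either $q$ is one of the five sources, or Lemma~\ref{heavy} gives $\kappa\le\log3<H(q)$. Concavity gives $H(p)\ge\frac1{64}H(q)+\frac{63}{64}H(p')$, which contradicts \eqref{near}. \hfill$\square$

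\section{Summation, Boolean and symmetric functions}
We now locate the standard functions among the five values.

\begin{thm}\label{values}
\begin{enumerate}
\item For $f=(x_1+x_2,\,x_3\oplus x_4)$ we have $\rho(f)=\rho^+(f)=\gamma$. Every uniform source computing $f$ has entropy at least $2$.
\item Let $f$ be any Boolean function. Then $\rho^+(f)$ is $0$ if $f$ depends on at most one variable, $1$ if $f$ is any other affine function over $\mathbb F_2$, and $2$ otherwise.
\item Let $f$ be symmetric and nonconstant, with $n\ge2$ and any range. Then $\rho^+(f)$ is $1$ if $f$ is equivalent to the parity, $\log3$ if $f$ is equivalent to the sum modulo $3$, and $2$ otherwise.
\end{enumerate}
\end{thm}

In \cite{la}, the receiver of $X_1+\dots+X_m$ holds $X_m$. This bit can be fixed to $0$ for a converse and added locally in a protocol, so the cost is that of $x_1+\dots+x_{m-1}$. Together with their upper bound $\log m$, we obtain the following.

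\begin{cor}
For $m\ge3$, real summation among $m$ parties costs $\min(\log m,2)$ with helpers. Without helpers, $\rho(\emptyset,\emptyset,\emptyset,X_1+X_2+X_3+X_4)=2$.
\end{cor}

By Theorem~\ref{five}, the converses only involve the trit and the source $(2,2,1,1)$.

\subsection{The fair trit}
In this subsection $x,y,z$ are single input bits.

\begin{lemma}\label{trit}
None of $xy$, $x\oplus y$ and $x+y+z$ is $(1,1,1)$-computable.
\end{lemma}
\begin{proof}
Identify the atoms with $\Z_3$. Each bit is the indicator of a \emph{point}, an element of $\Z_3$ that depends on the inputs. The \emph{pattern} of a party records which of its points coincide. It is constant on classes. A party with constant pattern that does not use an input can only send one of its points, or the third point $-S-T$ of two distinct ones $S,T$. We are free to relabel the atoms by a permutation that depends on the inputs.

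Consider the first message that depends on a given input bit. It is sent by the owner of that bit, whose pattern is still constant. The owner must hold two distinct points, since otherwise it could only send a copy. Call them its \emph{frame}. The position of any point of the owner relative to the frame depends only on its own input.

The three functions are symmetric, so we name the inputs $x,y,z$ in the order of these first messages. The frame for $x$ is constant, and the frame for $y$ depends only on $x$. Relabel so that the latter is constant. The points of the dealer and of the owner of $x$ are now functions of $x$, which we call \emph{type $x$}. Those of the owner of $y$ are functions of $y$, which we call \emph{type $y$}. Constants have both types.

Any two $2$-subsets of $\Z_3$ meet. So two nonconstant points that depend on disjoint sets of variables coincide at some inputs but not at all. Consequently, while all points have type $x$ or $y$, a party with constant pattern holds points of one type only. If it does not use an input, it sends points of that type.

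\emph{Two inputs.} We show by induction on time that all points have type $x$ or $y$, and that some view of the receiver occurs at all four inputs. This contradicts accuracy. Only the receiver needs to be checked. If its points have one type, its pattern is a function of one variable and of $f$, hence constant, and there is nothing to prove.

Otherwise it holds nonconstant points $S(x)$ and $T(y)$. For every such pair, $\{S=T\}$ has one or two elements and is a level set of $f$. A constant point of the receiver avoids the ranges of $S$ and $T$, since a set such as $\{x=0\}$ is not a union of level sets.

For $f=xy$, we get $S(1)=T(1)$, and $S(0),T(0)$ are the two other atoms. So $S$ and $T$ determine each other, and the receiver holds no other point. The view in which both bits are $0$ occurs at every input, and it has weight $2$ at the input $11$. An outgoing bit must vanish on it, and so equals $S$ or $T$.

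For $f=x\oplus y$, all nonconstant points of the receiver have the same range $\Z_3\setminus\{t\}$, and its constant points equal $t$. The view at $t$ is thus the same for all inputs. An outgoing point is therefore $t$ either always or never. In the second case, whether it equals $S$ depends only on $x\oplus y$. So it is $S$, $T$, $-S-t$ or $-T-t$, each of which has type $x$ or $y$.

\emph{Three inputs.} Before the first message depending on $z$, the pattern of the receiver is a function of $x+y+z$ that is independent of $z$, hence constant. So all points up to then have type $x$ or $y$, and the frame for $z$ has a single type. Exchanging the names $x$ and $y$ if needed, it has type $y$. All points of the owner of $z$ then have the form $\pi^y(w(z))$, for a fixed permutation $\pi$ of $\Z_3$ and some function $w$. We call such points \emph{type $z$}.

A party with constant pattern still holds points of one type only. For type $x$ this follows as before. For types $y$ and $z$ it follows after applying $\pi^{-y}$, which turns them into functions of $y$ and of $z$. So all points have one of the three types until the pattern of the receiver becomes nonconstant, as it eventually must.

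At that moment the receiver holds $S,T$ such that $E=\{S=T\}$ is a nonempty proper symmetric subset of $\{0,1\}^3$. Such a set depends on all three variables. Hence $S=u(x)$ and $T=\pi^y(w(z))$, with $u,w$ nonconstant and $\pi$ not the identity. In suitable coordinates there are two cases.

If $\pi(t)=t+1$, then $T-S=y\pm x\pm z+\text{const}$, and $E$ is symmetric only if both signs are positive. Relabel by subtracting $S$. Let $W$ be the space of $\Z_3$-valued functions of $x+y+z\bmod3$, and let $V=W+\operatorname{span}(x,y,z)$.

If $\pi(t)=-t$, then $u$ and $w$ do not vanish. Indeed, if just one of them takes the value $0$, then $E$ consists of two inputs sharing a coordinate. If both do, then $E$ consists of three inputs, two of them adjacent. Neither set is symmetric. So $u=\pm(-1)^x$ and $w=\pm(-1)^z$. Relabel by multiplying by $S$. Let $W$ be the space of $\Z_3$-valued functions of $x\oplus y\oplus z$, and let $V=W+\operatorname{span}((-1)^x,(-1)^{x+y})$.

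In both cases $S,T\in W$, and all points of the three types lie in $V$. There is $j\in\{1,2\}$ such that $S\ne T$ on the level set $\{x+y+z=j\}$. Comparing the three inputs of this level set shows that an element of $V$ that is constant on it lies in $W$.

By induction, all points lie in $V$ and those of the receiver lie in $W$. Indeed, helpers preserve $V$, since it is a linear space. Each point of the receiver is constant on the level set $j$, since its position relative to $S,T$ is, so the incoming ones lie in $W$. The outgoing bits are functions of the incoming bits, so their points lie in $W$ too. At each atom, the final view of the receiver thus depends only on the sum modulo $3$, or only on the parity. It does not determine $x+y+z$.
\end{proof}

\subsection{The biased source}
Name the atoms of $(2,2,1,1)$ as $a,b,c,d$. The partition $\{a\},\{b\},\{c,d\}$ is a fair trit, and $\{a,c\},\{b,d\}$ is a fair bit. This source is thus a coupling of the two; see \cite{kss} for the general problem of couplings with small entropy.

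\begin{lemma}\label{biased}
Let $f$ be symmetric and nonconstant, with $n\ge2$. If $f$ is $(2,2,1,1)$-computable, then it is equivalent to the parity or it is $(1,1,1)$-computable. If $f$ is $(1,1)$-computable, then it is equivalent to the parity.
\end{lemma}
\begin{proof}
Call a bit \emph{odd} or \emph{even} according to its weight. The odd bits are those that separate $c$ from $d$. A party other than the dealer is \emph{odd} if it has an odd bit, and \emph{even} otherwise. The first odd bit $S_0$ of an odd party is incoming. For each bit $S$ of that party, define its \emph{reduced value}
\[
S^\circ(x)=\begin{cases}S(x,c)&\text{if $S$ is even},\\ S(x,c)\oplus S_0(x,c)&\text{if $S$ is odd}.\end{cases}
\]
We use two facts.
\begin{enumerate}
\item[(i)] $S^\circ$ is constant on the classes of the party, since it is determined by the parity of the weight of $S(x)\cap S_0(x)$.
\item[(ii)] The reduced values so far determine the unordered pair of views at $c$ and $d$. With the party's input, they therefore determine the reduced value of its next outgoing bit and, for the receiver at the end, the output.
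\end{enumerate}

\emph{Case 1: the receiver and all $P_i$ are odd.} We show by induction that $S(x,c)$ is affine in $x$ for every bit $S$. For the dealer it is constant. For the $P_i$ and the odd helpers, use (i). An even helper has at most three views. Its incoming bits at $c$ thus form an affine map with at most two values, and every Boolean function of such a map is affine.

For the receiver, the reduced values of the incoming bits are affine, and they are symmetric by (i). So they are functions of the parity. By (ii), so are the reduced values of its outgoing bits, which completes the induction, and so is the output. Thus $f$ is equivalent to the parity. A protocol using only the fair bit has only odd bits and falls in this case, which proves the second assertion.

\emph{Case 2: the receiver or some $P_j$ is even.} We build a protocol with three equally likely atoms $a,b,e$. At $a$ and $b$ the execution is unchanged. At $e$, each even bit takes its value at $c$ and each odd bit is replaced by a symbol $\star$. An odd party sees $\star$ before it has to send one. By (ii), the protocol is well defined and accurate provided that each odd party can compute at $e$ the reduced values of its incoming bits. For parties other than the receiver, this is (i).

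Suppose that the receiver is odd, so that some $P_j$ is even. We claim that every odd bit satisfies
\[
S(x,c)=\ell(x)\oplus\varphi(x),
\]
where $\ell$ is linear and does not involve $x_j$, and $\varphi$ is a function of the even bits that have reached the receiver so far at $c$. This holds for the dealer, and by (i) it is preserved by the $P_i$ and the helpers. An odd bit reaching the receiver then has $S^\circ=\ell\oplus\varphi$ of the same form. Both $S^\circ$ and $\varphi$ are symmetric by (i). So $\ell$ is symmetric and omits $x_j$, which forces $\ell=0$. The receiver can thus compute $S^\circ$, and by (ii) its outgoing odd bits have the claimed form.

It remains to check security. The law of the view of an even party is unchanged. For an odd party, the old views at $c$ and $d$ are the only two of odd weight. The old law therefore determines this pair, and then the multiset of views at $a$ and $b$. So it determines the new law.
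\end{proof}

\subsection{Proof of Theorem \ref{values}}
The direct parts use Proposition~\ref{two} and the standard chain protocol, as in \cite{la}. The receiver sends a uniform element of $\Z_k$ along a chain of parties, each party adds its bit, and the last one returns the total. This computes the sum modulo $k$ at cost $\log k$. For the converses, recall that a nonconstant non-revealing function is not $(1)$-computable.

1) The receiver draws an atom from $(2,2,1,1)$. It uses the trit for the chain $P_1,P_2$ and the bit for the chain $P_3,P_4$. Each $P_i$ receives one uniform symbol, and the view of the receiver is a function of the atom and of $f(x)$. So $\rho(f)\le\gamma$.

Conversely, the restriction $x_1+x_2$ is not $(1,1)$-computable by Lemma~\ref{biased}, and the restriction $x_3\oplus x_4$ is not $(1,1,1)$-computable by Lemma~\ref{trit}. This excludes the uniform sources with at most three atoms. As $f$ is non-revealing, Theorem~\ref{five} gives $\rho^+(f)\ge\gamma$.

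3) The parity costs $1$. The sum modulo $3$ costs $\log3$, by Lemma~\ref{biased} and Theorem~\ref{five}. Now let $f(x)=g(x_1+\dots+x_n)$ have $\rho^+(f)<2$ and not be equivalent to the parity. By Theorem~\ref{five} it is $(2,2,1,1)$-computable, and by Lemma~\ref{biased} it is $(1,1,1)$-computable.

Each triple $g(k),g(k+1),g(k+2)$ describes a restriction to two variables. If it has exactly two distinct values, this restriction is equivalent to AND or XOR, up to complementing the inputs. Lemma~\ref{trit} excludes this. Since consecutive triples overlap in two entries and $f$ is nonconstant, every triple has three distinct values. Four consecutive distinct values would give the restriction $x+y+z$, which is also excluded. Hence $g(k+3)=g(k)$ throughout, and $f$ is equivalent to the sum modulo $3$.

2) A function of one variable is sent in the clear, and the other affine functions are covered by 3). If $f$ is not affine, take a monomial of least degree among those of degree at least $2$ in its polynomial over $\mathbb F_2$. Set the variables outside it to $0$, and all but two of its variables to $1$. The restriction has degree $2$, so it is AND up to complementing the inputs and the output. By 3), it costs $2$, and hence so does $f$. \hfill$\square$

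\section{Open problems}
Lemma~\ref{law} can fail if an input bit is a function of the output, or if several parties have outputs. We do not know whether further costs appear in these cases, or when the law of a draw may depend on the view. Our lower bounds hold without helpers, but the rounding argument uses a dealer, so the set of values of $\rho$ below $2$ remains to be found. It would also be interesting to describe all functions of cost $\gamma$, and to decide whether each of them splits into a part computed with a bit and a part computed with a trit.

\end{document}
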